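# A Short Proof of the Regret Bounds for Functional Sequential Treatment Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the regret guarantee of Kock, Preinerstorfer and Veliyev (2018) for their Functional Sequential Allocation (FSA) policy, with and without covariates. We inspect a single assignment of each treatment, the last one. This bounds the sum of *squared* losses, and with covariates it does so at every covariate value. The worst-case bounds then follow from the Cauchy–Schwarz inequality, and the fast rate under the margin condition from one integral. The proof has no decomposition into good and bad events and no classification of covariate groups. Its only non-elementary input is the Dvoretzky–Kiefer–Wolfowitz inequality. It allows every exploration parameter $\beta>1$ instead of $\beta>2$, and lowers the factor $K\log n$ in the fast rate to $(K\log n)^{(1+\alpha)/2}$.

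**JEL Classification:** C18, C44.

**Keywords:** Sequential Treatment Allocation, Upper Confidence Bounds, Covariates, Margin Condition.

## 1 Introduction

A policy maker who treats individuals one at a time must find out which treatment is best while already using the treatments. Kock, Preinerstorfer and Veliyev (2018), henceforth KPV, study this problem when treatments are ranked by a functional of their outcome distributions, such as a quantile or a welfare index. Their main result is the regret guarantee for the FSA policy. It has three forms: without covariates (Theorem 3.1), with covariates (Theorem 4.4), and with covariates and a margin condition (Theorem 4.7).

We prove all three for the same policy and for random horizons, together with their consequences, Corollary 4.5 and Theorem 4.8. Our results carry the same numbers as in KPV. Their lower bounds are separate statements about arbitrary policies, and we do not revisit them.

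The proof rests on two observations. First, there is no need to count the rounds in which a confidence bound fails. A single integrable random variable controls the size of all such failures. Comparing two indices at the last assignment of a treatment then bounds its number of assignments along every path and at every horizon (Lemma A.1).

Second, this comparison can be made against any distributions close to those generating the data. With covariates, we make it against the conditional distributions at an arbitrary point $x$. The mean squared loss at $x$ is then at most some $\varepsilon^2$ (Lemma A.2). If $g(x)$ is the smallest positive loss at $x$, the mean loss there is therefore at most
$$\min\{\varepsilon,\ \varepsilon^2/g(x)\}.$$
Integrating over $x$ proves Theorem 4.7.

Sections 2–4 state the setting and the results. Appendix A contains the complete proofs.

### 1.1 Related literature

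Without covariates, KPV adapt the analysis of Auer et al. (2002) in the form given by Bubeck and Cesa-Bianchi (2012, Theorem 2.1). That analysis covers each suboptimal assignment by three events, introduces a threshold sample size, and sums failure probabilities over both rounds and sample sizes. The shorter arguments of Slivkins (2019, Chapter 1) and Krishnamurthy (2025) use one good event. They tune the confidence level to a fixed horizon, which the FSA policy does not do. Lemma A.1 handles the anytime policy with one union bound over sample sizes, no threshold and no good event.

With covariates, the closest proofs are those of Rigollet and Zeevi (2010), Perchet and Rigollet (2013), KPV, and Kock et al. (2020). This line of argument separates well-behaved from ill-behaved groups, orders the former by their gaps, and bounds the resulting sum of reciprocal gaps. KPV use three types of groups and also divide the treatments into two classes within each well-behaved group. None of these steps occurs below, and this is where most of the saving lies.

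Several of our ingredients are known.

- Drawing the outcomes of each treatment in advance is standard (Lattimore and Szepesvári, 2020, Section 4.6).
- The last assignment of a treatment is used, on a good event, by Slivkins (2019) and Wang et al. (2026), among others.
- Measuring the failure of optimism by a random variable is familiar from the analysis of MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Chapter 9).
- For the mean functional, Bubeck (2010) reaches the range $\beta>1$ by peeling.
- Sums of squared losses give both gap-free and gap-dependent bounds for linear bandits (Dani et al., 2008).
- Combining a pointwise bound with a margin condition follows the pattern of Audibert and Tsybakov (2007).

Our contribution is the pathwise inequality (5) and the reduction of all five results to it. The improved logarithmic factor concerns the policy and partition of KPV. For the mean, Perchet and Rigollet (2013) remove the factor $\log n$ altogether with a different policy.

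## 2 The allocation problem without covariates

### 2.1 Notation

Fix $a<b$, and write $D_{cdf}([a,b])$ for the set of cdfs of distributions on $[a,b]$. The supremum norm is $\|\cdot\|_\infty$ and the Euclidean norm is $\|\cdot\|$. We set $x_+=\max(x,0)$ and $\overline{\log}(x)=\max(\log x,1)$.

### 2.2 Setup

The treatments are $\mathcal I=\{1,\dots,K\}$. Individual $t$ has potential outcomes $Y_t=(Y_{1,t},\dots,Y_{K,t})\in[a,b]^K$. The vectors $Y_t$ are i.i.d., their coordinates may be dependent, and $Y_{i,t}$ has cdf $F^i$. A policy chooses $\pi_t\in\mathcal I$ as a measurable function of the earlier observations and then observes only $Y_{\pi_t,t}$. The number of individuals $N$ is a positive integer-valued random variable with mean $n<\infty$.

Given a functional $\mathsf T:D_{cdf}([a,b])\to\mathbb R$, define the losses, the assignment counts and the regret by
$$\Delta_i=\max_{k\in\mathcal I}\mathsf T(F^k)-\mathsf T(F^i),\qquad S_i(t)=\sum_{s=1}^t1_{\{\pi_s=i\}},\qquad R_N(\pi)=\sum_{i\in\mathcal I}\Delta_iS_i(N).$$
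The following two conditions from KPV are in force throughout.

**Assumption 2.1.** *There are $\mathscr D\subseteq D_{cdf}([a,b])$ and $C\ge0$ such that $|\mathsf T(F)-\mathsf T(G)|\le C\|F-G\|_\infty$ whenever $F\in\mathscr D$ and $G\in D_{cdf}([a,b])$.*

**Assumption 2.2.** *For each sample size, the value of $\mathsf T$ at the empirical cdf is a Borel function of the sample.*

In particular, $\Delta_i\le C$ if $F^1,\dots,F^K\in\mathscr D$.

## 3 The FSA policy and its regret

Let $\hat F_{i,t}$ be the empirical cdf of the outcomes observed under treatment $i$ in the first $t$ rounds.

**FSA policy $\hat\pi$ with parameter $\beta$.** For $t\le K$, set $\hat\pi_t=t$. For $t>K$, choose
$$\hat\pi_t\in\arg\max_{i\in\mathcal I}\left\{\mathsf T(\hat F_{i,t-1})+C\sqrt{\frac{\beta\log t}{2S_i(t-1)}}\right\},$$
breaking ties by any measurable rule based on the observed outcomes.

From now on $\beta>1$, and
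$$c=C\sqrt{2\beta+1+\kappa},\qquad\text{where}\quad\kappa=\frac{8\beta}{\beta-1}\sum_{s=1}^\infty\frac1{s(s+2)^{\beta-1}}<\infty .$$

**Theorem 3.1.** *For all $F^1,\dots,F^K\in\mathscr D$,*
$$\mathbb E[R_N(\hat\pi)]\le c\sqrt{Kn\,\overline{\log}(n)}.$$

KPV prove this for $\beta>2$ and $N$ independent of the outcomes, with the constant $C\sqrt{2\beta+(\beta+2)/(\beta-2)}$. Our constant is never larger (Appendix A.3), and here $N$ may depend on the outcomes in any way.

## 4 The allocation problem with covariates

Now a covariate $X_t\in[0,1]^d$ with law $\mathbb P_X$ is seen before individual $t$ is treated. Let $F^i(\cdot,x)$ be the conditional cdf of $Y_{i,t}$ given $X_t=x$, and put
$$\Delta_i(x)=\max_{k\in\mathcal I}\mathsf T(F^k(\cdot,x))-\mathsf T(F^i(\cdot,x)),\qquad R_N(\pi)=\sum_{t=1}^N\Delta_{\pi_t}(X_t).$$
The conditions are again those of KPV.

**Assumption 4.1.** *The pairs $(Y_t,X_t)$ are i.i.d., and $N$ is independent of this sequence.*

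**Assumption 4.2.** *All $F^i(\cdot,x)$ lie in $\mathscr D$. For some $\gamma\in(0,1]$ and $L>0$, we have $\|F^i(\cdot,x)-F^i(\cdot,x')\|_\infty\le L\|x-x'\|^\gamma$ for all $i,x,x'$.*

**Assumption 4.3.** *$\mathbb P_X$ has a Lebesgue density with values in $[\underline c,\bar c]$, where $\underline c>0$.*

Assumptions 2.1 and 4.2 make each $\Delta_i(\cdot)$ continuous.

### 4.1 The FSA policy with groups

Partition $[0,1]^d$ into Borel groups $B_1,\dots,B_J$ with diameters $V_j$ and probabilities $p_j=\mathbb P_X(B_j)$. The policy $\bar\pi$ runs a separate copy of $\hat\pi$ in each group. A copy uses only the outcomes in its group, and its clock counts only the arrivals in that group. Groups with $p_j=0$ are almost surely never visited, and we omit them.

The *cubic partition* consists of the $P^d$ cubes of side $1/P$, where $P=\lceil n^{1/(2\gamma+d)}\rceil$.

### 4.2 Regret bounds without a margin condition

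**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, every partition satisfies*
$$\mathbb E[R_N(\bar\pi)]\le\sum_{j=1}^J\left(c\sqrt{Knp_j\,\overline{\log}(np_j)}+2CLV_j^\gamma np_j\right).$$

The right-hand side increases in each $p_j$. Under Assumption 4.3 we may thus replace $p_j$ by $\bar c$ times the volume of $B_j$, which gives the bound as KPV state it.

**Corollary 4.5.** *Under Assumptions 4.1 and 4.2, the cubic partition satisfies*
$$\mathbb E[R_N(\bar\pi)]\le\big(2^{d/2}c+2CLd^{\gamma/2}\big)\sqrt{K\,\overline{\log}(n)}\;n^{1-\frac{\gamma}{2\gamma+d}}.$$

### 4.3 Regret and suboptimal assignments under the margin condition

Let $g(x)$ be the smallest positive number among $\Delta_1(x),\dots,\Delta_K(x)$, with $g(x)=0$ if there is none. This is the gap between the best and the second best treatment at $x$.

**Assumption 4.6.** *For some $\alpha\in(0,1)$ and $C_0>0$, we have $\mathbb P_X(0<g\le\delta)\le C_0\delta^\alpha$ for all $\delta\in[0,1]$.*

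Put $C_1=\max(C_0,1)$ and $c_1=2CLd^{\gamma/2}+c\sqrt{2^d/\underline c}$. With $C_1$ in place of $C_0$, the inequality in Assumption 4.6 holds for all $\delta\ge0$.

**Theorem 4.7.** *Under Assumptions 4.1–4.3 and 4.6, the cubic partition satisfies*
$$\mathbb E[R_N(\bar\pi)]\le\frac{C_1c_1^{1+\alpha}}{1-\alpha}\,\big[K\,\overline{\log}(n)\big]^{\frac{1+\alpha}2}\,n^{1-\frac{\gamma(1+\alpha)}{2\gamma+d}}.$$

**Theorem 4.8.** *In the setting of Theorem 4.7, the number $M_N=\sum_{t=1}^N1_{\{\Delta_{\bar\pi_t}(X_t)>0\}}$ of suboptimal assignments satisfies*
$$\mathbb E[M_N]\le\frac{2C_1c_1^{\alpha}}{2-\alpha}\,\big[K\,\overline{\log}(n)\big]^{\frac\alpha2}\,n^{1-\frac{\alpha\gamma}{2\gamma+d}}.$$

KPV have the larger exponents $1$ and $\alpha/(1+\alpha)$ on $K\overline{\log}(n)$, so their two theorems follow.

**Remark 4.9.** The original argument applies Theorem 3.1 to group averages of the conditional cdfs, which requires these averages to lie in $\mathscr D$. Kock et al. (2020) assume that $\mathscr D$ is convex, which ensures this. Our proof never evaluates $\mathsf T$ at a group average and needs no such assumption.

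## A Proofs of the results in Sections 3 and 4

We use the Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990, Corollary 1). If $G_s$ is the empirical cdf of $s$ independent draws from any cdf $G$, then
$$\mathbb P\big(2s\|G_s-G\|_\infty^2>u\big)\le2e^{-u}\qquad\text{for all }u>0.\tag{1}$$

### A.1 Proofs for Section 3

**Lemma A.1.** *Let $F^1,\dots,F^K\in\mathscr D$ have losses $\Delta_1,\dots,\Delta_K$. Run $\hat\pi$ on i.i.d. outcome vectors whose marginal cdfs $G^k\in D_{cdf}([a,b])$ satisfy $\|G^k-F^k\|_\infty\le\eta$ for all $k$. Then, for every $i$ and every random variable $N\in\{0,1,2,\dots\}$ with $0<\mathbb EN<\infty$,*
$$(\Delta_i-2C\eta)_+^2\;\mathbb E[S_i(N)]\le c^2\,\overline{\log}(\mathbb EN).$$

*Proof.* We may assume that $\delta:=\Delta_i-2C\eta>0$. Fix $i^*$ with $\Delta_{i^*}=0$.

Draw in advance $K$ independent i.i.d. sequences, the $k$-th with cdf $G^k$, and reveal the next unused entry of sequence $k$ whenever $k$ is assigned. The earlier observations involve only entries already used. Given them, the outcome in round $t$ therefore has cdf $G^{\hat\pi_t}$, as in the original model. By induction the assignment sequence has the same law in both models. Steps 1 and 2 use the new one.

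**Step 1: One random variable.** Let $G_{k,s}$ be the empirical cdf of the first $s$ entries of sequence $k$, and let $D_{k,s}=\|G_{k,s}-G^k\|_\infty$. Let $W$ be the smallest $w\in[0,\infty]$ such that
$$2sD_{k,s}^2\le\beta\log(s+2+sw)\qquad\text{for all }s\ge1\text{ and }k\in\{i,i^*\}.\tag{2}$$
By (1) and a union bound,
$$\mathbb EW=\int_0^\infty\mathbb P(W>w)\,dw\le4\sum_{s=1}^\infty\int_0^\infty(s+2+sw)^{-\beta}\,dw=\frac{\kappa}{2\beta}.\tag{3}$$
In particular, $W$ is almost surely finite.

**Step 2: The last assignment.** Fix a horizon $h$ with $m:=S_i(h)-1\ge1$, and let $t\le h$ be the last round in which $i$ is assigned. Then $t>K$, $S_i(t-1)=m$ and $l:=S_{i^*}(t-1)\ge1$. Since $l+m\le t-1$, both $l$ and $m$ are at most $t-2$.

Write $r_s=\sqrt{\beta\log(t)/(2s)}$, and define $z\ge0$ by $(r_t+z)^2=r_t^2+\beta W/(2t)$. For $s\le t-2$ and $k\in\{i,i^*\}$, inequality (2), $\log(1+u)\le u$ and $r_t\le r_s$ give
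$$D_{k,s}^2\le\frac{\beta}{2s}\log(t+sW)\le r_s^2+\frac{\beta W}{2t}=r_s^2+2r_tz+z^2\le(r_s+z)^2 .$$
Hence $|\mathsf T(G_{k,s})-\mathsf T(F^k)|\le C(\eta+r_s+z)$ by Assumption 2.1. As the policy chose $i$ in round $t$,
$$\mathsf T(F^{i^*})-C(\eta+z)\le\mathsf T(G_{i^*,l})+Cr_l\le\mathsf T(G_{i,m})+Cr_m\le\mathsf T(F^i)+C(\eta+z+2r_m).\tag{4}$$
Thus $\delta\le2C(r_m+z)$. Since $\sqrt m\,r_m=\sqrt t\,r_t$ and $m\le t$,
$$m\delta^2\le4C^2t(r_t+z)^2=2\beta C^2(\log t+W).$$
Adding $\delta^2\le C^2$ yields
$$\delta^2S_i(h)\le C^2\,(2\beta\log h+1+2\beta W).\tag{5}$$
This is also true when $S_i(h)\le1$, so it holds for all $h\ge1$ simultaneously.

**Step 3: Expectations.** The variable $U=\sup_{h\ge1}\{\delta^2S_i(h)-2\beta C^2\log h\}\ge0$ depends only on the assignment sequence. By (3) and (5), $\mathbb EU\le C^2(1+\kappa)$ in either model.

Let $y=\max(e,\mathbb EN)$. Concavity of the logarithm and $\log y\ge1$ give $\log\max(N,1)\le\log y+N/y-1$. Therefore
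$$\delta^2\,\mathbb E[S_i(N)]\le2\beta C^2\,\mathbb E[\log\max(N,1)]+\mathbb EU\le2\beta C^2\log y+C^2(1+\kappa)\le c^2\,\overline{\log}(\mathbb EN).\qquad\square$$

*Proof of Theorem 3.1.* Apply Lemma A.1 with $G^k=F^k$ and $\eta=0$. By the Cauchy–Schwarz inequality,
$$\mathbb E[R_N(\hat\pi)]\le\Big(\sum_i\Delta_i^2\,\mathbb E[S_i(N)]\Big)^{1/2}\Big(\sum_i\mathbb E[S_i(N)]\Big)^{1/2}\le c\sqrt{K\,\overline{\log}(n)}\,\sqrt n.\qquad\square$$

### A.2 Proofs for Section 4

For $x\in B_j$, let $A_t(x)$ be the treatment that the $j$-th copy of $\hat\pi$ would assign next, once individuals $1,\dots,t-1$ have been treated. Thus $\bar\pi_t=A_t(X_t)$. Define
$$q_i(x)=\frac1n\sum_{t=1}^\infty\mathbb P\big(t\le N,\ A_t(x)=i\big).$$
These weights are constant on each group and satisfy $\sum_iq_i(x)=1$. Since $X_t$ is independent of $(N,A_t(\cdot))$, Tonelli's theorem gives, for all nonnegative Borel functions $f_1,\dots,f_K$,
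$$\mathbb E\sum_{t=1}^Nf_{\bar\pi_t}(X_t)=n\int\sum_iq_i(x)f_i(x)\,\mathbb P_X(dx).\tag{6}$$
In particular,
$$\mathbb E[R_N(\bar\pi)]=n\int\rho\,d\mathbb P_X,\qquad\text{where }\rho(x)=\sum_iq_i(x)\Delta_i(x).\tag{7}$$

**Lemma A.2.** *Under Assumptions 4.1 and 4.2, every $x\in B_j$ satisfies*
$$\rho(x)\le\Big(\sum_iq_i(x)\Delta_i(x)^2\Big)^{1/2}\le\varepsilon_j:=2CLV_j^\gamma+c\sqrt{\frac{K\,\overline{\log}(np_j)}{np_j}}.$$

*Proof.* The first inequality is Cauchy–Schwarz. For the second, note that the outcome vectors of the successive arrivals in $B_j$ are i.i.d., with the law of $Y_1$ given $X_1\in B_j$. Indeed, summing over the waiting times shows that the first $r$ of them fall in Borel sets $E_1,\dots,E_r$ with probability $\prod_{u=1}^r\sum_{v\ge0}(1-p_j)^v\,\mathbb P(Y_1\in E_u,X_1\in B_j)$. Their marginal cdfs are
$$G^k=\frac1{p_j}\int_{B_j}F^k(\cdot,x')\,\mathbb P_X(dx'),$$
and $\|G^k-F^k(\cdot,x)\|_\infty\le LV_j^\gamma$ by Assumption 4.2.

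By (6), the $j$-th copy assigns treatment $i$ on average $np_jq_i(x)$ times, and it makes on average $np_j$ assignments in total. Apply Lemma A.1 to this copy, with $F^k=F^k(\cdot,x)$, with $\eta=LV_j^\gamma$, and with horizon $\sum_{t\le N}1_{\{X_t\in B_j\}}$. Summing over $i$ gives
$$np_j\sum_iq_i(x)\big(\Delta_i(x)-2CLV_j^\gamma\big)_+^2\le c^2K\,\overline{\log}(np_j).$$
The triangle inequality for the Euclidean norm with weights $q_i(x)$ finishes the proof. $\square$

*Proof of Theorem 4.4.* By (7) and Lemma A.2, $\mathbb E[R_N(\bar\pi)]\le\sum_jnp_j\varepsilon_j$. $\square$

*Proof of Corollary 4.5.* Since $n\ge1$, we have $n^{1/(2\gamma+d)}\le P\le2n^{1/(2\gamma+d)}$. With $V_j=\sqrt d/P$, this gives
$$V_j^\gamma\le d^{\gamma/2}n^{-\frac\gamma{2\gamma+d}}\qquad\text{and}\qquad\sqrt{P^d/n}\le2^{d/2}n^{-\frac\gamma{2\gamma+d}}.\tag{8}$$
Insert $\overline{\log}(np_j)\le\overline{\log}(n)$, $\sum_j\sqrt{p_j}\le P^{d/2}$ and (8) into Theorem 4.4. $\square$

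*Proof of Theorem 4.7.* By $p_j\ge\underline cP^{-d}$ and (8), every $\varepsilon_j$ is at most
$$\varepsilon:=c_1\sqrt{K\,\overline{\log}(n)}\;n^{-\frac{\gamma}{2\gamma+d}}.$$
Each $\Delta_i(x)$ is either zero or at least $g(x)$, so $g\Delta_i\le\Delta_i^2$. Lemma A.2 therefore gives $\rho\le\varepsilon$ and $g\rho\le\varepsilon^2$. Moreover, $\rho=0$ wherever $g=0$. By (7) and the margin condition,
$$\frac{\mathbb E[R_N(\bar\pi)]}n=\int_0^\varepsilon\mathbb P_X(\rho>u)\,du\le\int_0^\varepsilon\mathbb P_X\Big(0<g\le\frac{\varepsilon^2}u\Big)du\le C_1\int_0^\varepsilon\frac{\varepsilon^{2\alpha}}{u^\alpha}\,du=\frac{C_1\varepsilon^{1+\alpha}}{1-\alpha}.\qquad\square$$

*Proof of Theorem 4.8.* Keep $\varepsilon$, and let $\sigma(x)=\sum_iq_i(x)1_{\{\Delta_i(x)>0\}}\le1$. Lemma A.2 gives $g^2\sigma\le\varepsilon^2$, and $\sigma=0$ wherever $g=0$. By (6) and the margin condition,
$$\frac{\mathbb E[M_N]}n=\int_0^1\mathbb P_X(\sigma>u)\,du\le\int_0^1\mathbb P_X\Big(0<g\le\frac{\varepsilon}{\sqrt u}\Big)du\le\frac{2C_1\varepsilon^\alpha}{2-\alpha}.\qquad\square$$

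### A.3 Comparison of constants

This calculation is not needed for the proofs. It shows that $c$ is at most the constant of KPV.

Let $\beta=2+x$ with $x>0$. From $\sum_{s\ge1}1/(s(s+2))=3/4$ we get $\kappa\le6(x+2)/((x+1)3^x)$. The inequalities $3^x\ge1+x+x^2/2$ and $x^3+2\ge3x$ give
$$2(x+1)3^x\ge x^3+3x^2+4x+2\ge3x(x+2).$$
Hence $\kappa\le4/x$, that is, $1+\kappa\le(\beta+2)/(\beta-2)$.
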